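# Concentration of the entropic error in large-scale molecular dynamics simulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Verlet integrator with time step $h$ commits an entropic error of order $h^4N$ on a system of $N$ atoms. We determine how much of this error can reach a single atom when a Langevin thermostat is used and no Metropolis test is applied. For smooth bounded forces on any interaction graph of bounded degree, the largest possible divergence between the stationary momentum distribution of an atom and the Maxwell distribution equals, up to constant factors, a capacity of the graph. This capacity is the reciprocal of the time that a random walk of mean lifetime $h^{-4}$ spends at the atom. No convexity or decay of correlations is assumed. For large lattices, the worst error is of order $h^2$ in one dimension and $1/\log(1/h)$ in two. In three or more dimensions it is of order $\min\{1,h^4N\}$, so that one atom can receive a fixed fraction of the error of the whole system. Guaranteed local accuracy then requires $h\ll N^{-1/4}$, the scaling known for Hybrid Monte Carlo.

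## I. Introduction

Molecular dynamics samples the Boltzmann distribution only approximately. The Verlet map nearly conserves a shadow Hamiltonian that differs from the true one by terms of order $h^2$ per atom, and the entropic divergence between the two ensembles is typically of order $h^4N$. Hybrid Monte Carlo removes the error by rejection, at the price of a time step of order $N^{-1/4}$ [1,2]. Most large simulations omit the rejection and choose $h$ without regard to $N$. They rely on each atom bearing only its own share of the error.

Predescu closed his study of entropic effects [3] by questioning this reliance. Can the extensive error be transferred to a small subsystem and invalidate its statistics? We give a sharp worst-case answer for thermostatted Verlet dynamics with local interactions.

The closest earlier work concerns the *delocalization of bias*. Chen, Cheng, Niles-Weed, and Weare [4] proved that low-dimensional marginals of the unadjusted Langevin algorithm are accurate almost independently of $N$ if the potential is strongly convex and sparse. They also gave a counterexample with dense interactions. Lacker and Zhou [5] obtained entropic versions under functional inequalities. Ref. [6] extends delocalization to Hamiltonian and underdamped dynamics, and names the relaxation of its hypotheses as an open direction. Without convexity, Fisher information bounds are known for the system as a whole [7], but they grow with $N$. We keep only locality and smoothness.

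Place the atoms on the vertices of a finite connected graph $G$ with $N$ vertices and degrees at most $z$. Each atom has three coordinates, which may be real or periodic with any period. The masses and the temperature equal one. A potential

$$V(x)=\sum_v V_v(x_v)+\sum_{uv}V_{uv}(x_u,x_v),\tag{1}$$

with the second sum running over edges, is *admissible* if $e^{-V}$ is integrable and the partial derivatives of orders $1$ to $6$ of every term are bounded by $L$. Let $F=-\nabla V$, fix a friction $\gamma>0$, and put $\alpha=e^{-\gamma h}$. One step of the Bussi–Parrinello integrator [8] is

$$\begin{aligned}
&p\leftarrow\sqrt\alpha\,p+\sqrt{1-\alpha}\,\xi,\\
&p\leftarrow p+\tfrac h2F(x),\qquad x\leftarrow x+hp,\qquad p\leftarrow p+\tfrac h2F(x),\\
&p\leftarrow\sqrt\alpha\,p+\sqrt{1-\alpha}\,\xi',
\end{aligned}\tag{2}$$

where $\xi,\xi'$ are independent standard Gaussian vectors. The middle line is the Verlet map. Stationary laws are understood to have a finite first moment.

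Fix an atom $o$. In exact equilibrium its momentum is Maxwellian, whatever the potential or the phase. Let $m$ be its momentum density in a stationary law of Eq. (2), and let $m_0$ be the Maxwell density. We measure the error by the Rényi divergences

$$D_{1/2}=-2\log\int\sqrt{m\,m_0}\ \le\ D_1=\int m\log\frac m{m_0}.$$

The relevant property of the graph is the capacity

$$\mathcal C_h=\min_{\varphi_o=1}\mathcal E(\varphi),\qquad \mathcal E(\varphi)=\sum_{uv}(\varphi_u-\varphi_v)^2+h^4\sum_v\varphi_v^2 .\tag{3}$$

**Theorem 1.** *There are positive constants $c,C,h_0$, depending only on $\gamma,L,z$, such that the following hold for all $G$, $o$, and $h\le h_0$.*

*(a) For every admissible potential and every stationary law, $D_1\le C\,\mathcal C_h$.*

*(b) For some admissible potential, the stationary law is unique and $D_{1/2}\ge c\,\mathcal C_h$.*

For a cube of $N$ sites in $\mathbb Z^d$, Section IV evaluates the worst error as

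$$\mathcal C_h\asymp\begin{cases}\min\{h^4N,\ h^2\},&d=1,\\ \min\{h^4N,\ 1/\log(1/h)\},&d=2,\\ \min\{h^4N,\ 1\},&d\ge3.\end{cases}\tag{4}$$

The same section shows that, in three dimensions, one atom can be raised above any prescribed kinetic temperature at arbitrarily small time steps, with $L$ independent of $h$.

Section II proves the upper bound. It adapts the local free energy balance with which Holley and Stroock [9] studied exact spin dynamics in one and two dimensions. Section III proves the lower bound. That a finite time step acts as a nonequilibrium drive was emphasized by Sivak, Chodera, and Crooks [10]. We rectify this drive with ratchets related to Büttiker's [11] and carry their power to one atom along a flow of small energy, as in Lyons's transience criterion [12]. Section V discusses the scope of the results.

## II. Proof of the upper bound

In this section, constants depend only on $\gamma,L,z$. The forces are bounded and the thermostat is contractive, so a stationary momentum differs from a standard Gaussian variable by a bounded amount. All momenta below therefore have moments bounded uniformly in $h$ and $N$.

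Between two Verlet maps the positions are fixed. The two adjacent thermostat steps amount to running

$$dQ_v=-\gamma Q_v\,dt+\sqrt{2\gamma}\,d\mathsf B_v,\qquad 0\le t\le h,$$

with independent Brownian motions, and the recorded momentum is $p_v=Q_v(h/2)$. We order the atoms once and for all and run these processes one at a time. At time $t$ of the *turn* of $v$, the vector $Q$ consists of $Q_u(h)$ for the earlier atoms, $Q_v(t)$, and $Q_u(0)$ for the later ones.

For a set $B$ of atoms, let $\partial B$ be those of its atoms that have a neighbor outside $B$. Put $B^\circ=B\setminus\partial B$, and let $B^+$ be $B$ together with its neighbors. During the turn of $v\in B$, let $\sigma_v$ be $Q_v$ plus the $Q_v$-gradient of the log-density of $(x_{B^+},Q_B)$. Equivalently,

$$\mathbb E[\sigma_v g]=\mathbb E[Q_vg-\nabla_{Q_v}g]\tag{5}$$

for test functions $g$ of these variables. Define the Fisher informations

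$$J_v(B)=\frac1h\int_0^h\mathbb E|\sigma_v|^2dt,\qquad \mathcal J(B)=\sum_{v\in B}J_v(B).$$

By Eq. (5), discarding variables other than $Q_v$ replaces $\sigma_v$ by a conditional expectation. Hence $J_v(B)$ and $\mathcal J(B)$ increase with $B$.

**Lemma 1.** *For every $B$,*

$$\mathcal J(B^\circ)\le Ch^4|B|+C\sum_{v\in\partial B}\left[J_v(B)^{1/2}+h^2\right].\tag{6}$$

*In particular, $\mathcal J(G)\le Ch^4N$.*

*Proof.* Let $V_B$ collect the terms of Eq. (1) that involve only atoms of $B$, and let $H_B=V_B+|p_B|^2/2$. Let $F_v^\partial$ be the force exerted on $v\in B$ by the atoms outside $B$. It is a bounded function of $x_{B^+}$ and vanishes for $v\in B^\circ$. Put

$$P_v(t)=Q_v(t)-(h/2-t)F_v^\partial .$$

This shift absorbs the two half kicks from the outside. Consequently, $(x_B,P_B(h))$ is carried to the next value of $(x_B,P_B(0))$ by the Verlet map of $H_B$ alone. During the turn of $v$,

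$$dP_v=\left[-\gamma P_v+\beta(t)F_v^\partial\right]dt+\sqrt{2\gamma}\,d\mathsf B_v,\qquad \beta(t)=1-\gamma(h/2-t).$$

Let $\rho$ be the current density of $(x_B,P_B)$ and consider the shadow free energy

$$\mathcal F=\mathbb E\left[H_B+h^2H_2+\log\rho\right],\qquad H_2=\tfrac1{12}\,p\cdot\nabla^2V_B\,p-\tfrac1{24}|\nabla V_B|^2 .\tag{7}$$

It is finite. Indeed, the first moments are finite, and the Gaussian noise of the preceding steps makes $\rho$ bounded at the start of a cycle.

The Verlet map preserves volume, hence $\mathbb E\log\rho$. The change it produces in $H_B+h^2H_2$ has vanishing Taylor coefficients through order $h^4$ [13, Ch. IX]. The remainder is a sum of $O(|B|)$ local terms, each bounded by $h^5$ times a fixed polynomial in the nearby momenta. Thus the Verlet map changes $\mathcal F$ by at most $Ch^5|B|$.

During the turn of $v$, put $\tilde\sigma_v=P_v+\nabla_{P_v}\log\rho$ and $\hat F_v=\mathbb E[F_v^\partial\mid x_B,P_B]$. The density $\rho$ obeys a continuity equation with velocity $-\gamma\tilde\sigma_v+\beta\hat F_v$ in the variable $P_v$. Therefore

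$$\begin{aligned}\frac{d\mathcal F}{dt}&=\mathbb E\left[(\tilde\sigma_v+h^2\nabla_{p_v}H_2)\cdot(-\gamma\tilde\sigma_v+\beta\hat F_v)\right]\\&\le-\frac\gamma2\,\mathbb E|\tilde\sigma_v|^2+Ch^4+\mathbf 1_{v\in\partial B}\left(Ch^2+\beta\,\mathbb E[\hat F_v\cdot\tilde\sigma_v]\right).\end{aligned}\tag{8}$$

It remains to estimate the boundary term. Applying Eq. (5) to functions of $(x_B,P_B)$ gives

$$\tilde\sigma_v=\mathbb E[\sigma_v\mid x_B,P_B]-(h/2-t)\hat F_v .$$

With $n(t)=\mathbb E|\hat F_v|^2\le C$, it follows that

$$\beta\,\mathbb E[\hat F_v\cdot\tilde\sigma_v]\le C\left(\mathbb E|\sigma_v|^2\right)^{1/2}-(h/2-t)\,n(t)+Ch^2.\tag{9}$$

The middle term is of order $h$, but its time average is at most $Ch^2$. This is where the one-at-a-time schedule is used.

For $t<t'$, the value of $(x_B,P_B)$ at time $t'$ is determined by its value at time $t$ and by $P_v(t')-e^{-\gamma(t'-t)}P_v(t)$. The latter is a multiple of $F_v^\partial$ plus independent Gaussian noise, with squared signal-to-noise ratio at most $Ch$. Its conditional mutual information with $F_v^\partial$ is thus at most $Ch$. By Pinsker's inequality, observing it changes the conditional mean of the bounded vector $F_v^\partial$ by at most $Ch$ in mean square. Hence $n(t')\le n(t)+Ch$, and

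$$-\frac1h\int_0^h(h/2-t)\,n(t)\,dt=\frac1h\int_0^{h/2}(h/2-t)\left[n(h-t)-n(t)\right]dt\le Ch^2 .$$

Now integrate Eq. (8) over all turns. By stationarity, $\mathcal F$ returns to its initial value after the Verlet map. For $v\in B^\circ$, the variables $(x_B,P_B)$ include those that define $J_v(B^\circ)$, so the time average of $\mathbb E|\tilde\sigma_v|^2$ is at least $J_v(B^\circ)$. Eq. (6) follows. ∎

We next average Eq. (6) over level sets. Let $\varphi^0$, with values in $[0,1]$, be the minimizer in Eq. (3). Write $(M\varphi)_v$ for the maximum of $\varphi$ over $v$ and its neighbors, and set

$$\varphi^{k+1}=\min\{1,2M\varphi^k\},\qquad B_k=\{\varphi^k=1\}.$$

Since the degrees are bounded, there is a constant $K\ge1$ such that $\mathcal E(M\varphi^k)$ and $\mathcal E(\varphi^{k+1})$ are at most $K^{k+1}\mathcal C_h$. In particular, $h^4|B_{k+1}|\le K^{k+1}\mathcal C_h$.

For $1/2<t<1$, the set $B=\{M\varphi^k>t\}$ satisfies $B_k\subset B^\circ$ and $B\subset B_{k+1}$. The values of $t$ for which a given $v$ lies in $\partial B$ have measure at most $\sum_{u\sim v}|(M\varphi^k)_u-(M\varphi^k)_v|$. Integrating Eq. (6) over $t$ and using Cauchy's inequality, we obtain

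$$\mathcal J(B_k)\le CK^k\mathcal C_h+C\left[K^k\mathcal C_h\,\mathcal J(B_{k+1})\right]^{1/2}\le C'K^k\mathcal C_h+\frac{\mathcal J(B_{k+1})}{2K}.$$

Every $\mathcal J(B_k)$ is at most $\mathcal J(G)<\infty$, so iteration gives $\mathcal J(B_1)\le C\mathcal C_h$.

Finally, take $B=\{o\}^+\subset B_1$. Let $K_v(t)$ be the relative entropy of $Q_v(t)$ with respect to the Maxwell law, conditional on $x_B$ and on the momenta $Q_u(0)$ of the later atoms of $B$. The Gaussian logarithmic Sobolev inequality gives $K_v(t)\le\frac12\mathbb E|\sigma_v|^2$, while $-K_v'(t)\le\gamma\,\mathbb E|\sigma_v|^2$. Hence $K_v(0)\le(\frac12+\gamma h)J_v(B)$. We sum by the chain rule and recall that the thermostat can only decrease relative entropy. The result is

$$D_1\big(\text{law of }(x_B,p_B)\ \big\|\ \text{law of }x_B\otimes\text{Maxwell}\big)\le C\,\mathcal C_h ,\tag{10}$$

which implies Theorem 1(a).

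The positions are also close to local equilibrium. For two probability densities, Cauchy's inequality gives

$$\left|\int g\,(m-m')\right|^2\le2D_{1/2}(m\|m')\int g^2(m+m').\tag{11}$$

Let $g(x_B)$ be bounded with four bounded derivatives. Put $\Theta=p_{o,j}\,g$, and let $\mathcal L$ be the generator of the exact Langevin dynamics. Expanding one step of Eq. (2) and using stationarity gives $\mathbb E\mathcal L\Theta=-\frac h2\mathbb E\mathcal L^2\Theta+O(h^2)$ and $\mathbb E\mathcal L^2\Theta=O(h)$. Eqs. (10) and (11) allow us to replace the momenta in $\mathbb E\mathcal L\Theta$ by Maxwellian ones. Since $h^4\le\mathcal C_h$,

$$\left|\mathbb E\left[\partial_{o,j}g-g\,\partial_{o,j}V\right]\right|\le C_g\,\mathcal C_h^{1/2}.\tag{12}$$

The left-hand side vanishes for all $g$ and $j$ exactly when the conditional law of $x_o$, given its neighbors, is the Boltzmann one.

## III. The lower bound as a power transmission problem

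The *mean velocity* of a coordinate is its expected displacement in one step, divided by $h$. Averaging Eq. (2) shows that, in a stationary law, it equals $\cosh(\gamma h/2)$ times the mean momentum. Under a constant force $f$ it equals $f/\gamma_h$, where $\gamma_h=(2/h)\tanh(\gamma h/2)\le\gamma$.

The source of power is the following fact, proved in Appendix I. In a suitable periodic potential, the integrator produces a spurious force of order $h^2$.

**Lemma 2.** *For every $\varepsilon>0$ there are positive constants $k,f_0,h_0$ and a smooth periodic function $U$, with $|U^{(j)}|\le\varepsilon$ for $0\le j\le6$, that have the following property. Let $|a|\le1$, $|f|\le f_0$, and $h\le h_0$. In every stationary law of the one-dimensional chain with force $f-aU'(x)$, with $x$ taken modulo the period, the mean velocity $w$ satisfies*

$$|\gamma w-f-kh^2a^3|\le\varepsilon\,(|f|+kh^2).\tag{13}$$

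We use these forces to drive many atoms around large circles. Levers connect the atoms, so that atom $v$ moves at a speed proportional to a weight $\psi_v$. The assembly turns a crank, which is a periodic coordinate of atom $o$.

The data are a connected set $\Lambda\ni o$, a subset $S\subset\Lambda$ of driven atoms, weights $\psi_v>0$ on $\Lambda$, and strengths $m_{uv}>0$ on the edges of $\Lambda$. Given $\delta>0$, put

$$\Psi=\sum_{v\in\Lambda}\psi_v^2,\qquad m_*=\Psi/\delta,\qquad \Phi_v=\frac1{\psi_v}\Big(\sum_{u\in\Lambda,\,u\sim v}m_{uv}+m_*\mathbf 1_{v=o}\Big).$$

The *load* $\Phi_v$ will bound the force that the levers exert on $v$.

**Lemma 3.** *For every $A\ge1$ there are positive $\delta,f_0,c,h_0$, depending only on $A,\gamma,L$, with the following property. Suppose that $h\le h_0$ and*

1. *$\Psi\le Ah^4|S|$;*
2. *$\psi_v\ge h^2$ and $\Phi_v\le f_0$ for $v\in S$;*
3. *$\sum_v\psi_v^2g_v\le\delta\sum_{uv}m_{uv}|g_u-g_v|$ for every $g\ge0$ on $\Lambda$ with $g_o=0$.*

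*Then there is a potential of the form (1), with $e^{-V}$ integrable, whose terms have first derivatives bounded by $L/2+\max_v\Phi_v$ and derivatives of orders $2$ to $6$ bounded by $L$. Its stationary law is unique and satisfies*

$$\mathbb E\,p_{o,3}\ge c\sqrt\Psi .\tag{14}$$

*Proof.* Apply Lemma 2 with $\varepsilon=\min\{1/(48A),L/4\}$ and write $\tau=kh^2$. Condition 2 gives

$$\tau^2|S|\le k^2\Psi,\qquad \tau\psi_v\le k\psi_v^2\quad(v\in S).\tag{15}$$

*The potential.* Let $s$ be a large length, chosen last. The first two coordinates of each atom are real, and the third has period $2\pi s\sqrt\Psi$. Introduce the slow variables

$$y_v=\frac{(x_{v,1},x_{v,2})}{s\psi_v}\quad(v\in\Lambda),\qquad \vartheta=\frac{x_{o,3}}{s\sqrt\Psi},$$

and the unit vectors $e=(\cos\vartheta,\sin\vartheta)$ and $e^\perp=(-\sin\vartheta,\cos\vartheta)$. Let $W(y)=(\eta^2+|y|^2)^{1/2}$, where $\eta>0$ satisfies $\eta\,(m_*+\sum m_{uv})\le k\Psi$. The energy of the levers and the crank is

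$$\mathcal W(y,\vartheta)=\sum_{uv}m_{uv}W(y_u-y_v)+m_*W(y_o-e).$$

Fix a smooth function $0\le\chi\le1$ supported in $(1/2,2)$ with $\chi(1)=1$, and put $a(y)=\chi(|y|)(-y_2,y_1)/|y|$. We take

$$V=s\,\mathcal W(y,\vartheta)+\sum_{v\in S}\sum_{j=1}^2a_j(y_v)\,U(x_{v,j}).\tag{16}$$

Each atom outside $\Lambda$ is confined separately by a small multiple of $(1+x_{v,1}^2+x_{v,2}^2)^{1/2}$.

The forces derived from $s\mathcal W$ are

$$f_v=-\psi_v^{-1}\nabla_{y_v}\mathcal W,\qquad f_*=-\Psi^{-1/2}\partial_\vartheta\mathcal W,$$

and they satisfy $|f_v|\le\Phi_v$ and $|f_*|\le\Phi_o$. As $s\to\infty$, the higher $x$-derivatives of $s\mathcal W$ and all $x$-derivatives of $a(y_v)$ tend to zero uniformly. The derivative bounds therefore hold for large $s$.

Appendix II shows that $e^{-V}$ is integrable and that the stationary law exists and is unique. It also shows that, along a sequence $s\to\infty$, the law of $(y,\vartheta)$ has a limit with conditional mean velocities $w_v(y,\vartheta)\in\mathbb R^2$ and $w_*(y,\vartheta)$ such that

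$$|\gamma w_v-f_v-\tau\mathbf 1_{v\in S}\,b(y_v)|\le2\varepsilon\,(|f_v|+\tau\mathbf 1_{v\in S}),\qquad w_*=f_*/\gamma_h .\tag{17}$$

Here $b=(a_1^3,a_2^3)$, and $w_v=f_v/\gamma_h$ exactly when $|y_v|\ge2$. Moreover,

$$\mathbb E\Big[\sum_v\psi_v^{-1}\,w_v\cdot\nabla_{y_v}g+\Psi^{-1/2}\,w_*\,\partial_\vartheta g\Big]=0\tag{18}$$

for every smooth $g(y,\vartheta)$ with bounded first and second derivatives. Expectations now refer to this limit.

*The slow variables are bounded.* Let $\zeta\ge0$ be smooth and convex, with bounded first and second derivatives, and zero exactly on the disc $|y|\le2$. Eq. (18) with $g=\sum\psi_v^2\zeta(y_v)$ gives

$$\mathbb E\Big[\sum_{uv}m_{uv}\nabla W(y_u-y_v)\cdot\big(\nabla\zeta(y_u)-\nabla\zeta(y_v)\big)+m_*\nabla W(y_o-e)\cdot\big(\nabla\zeta(y_o)-\nabla\zeta(e)\big)\Big]=0 .$$

Since $\nabla W(y)$ is a positive multiple of $y$, every term is nonnegative by convexity. A term vanishes only if its two values of $\nabla\zeta$ agree. Connectedness gives $\nabla\zeta(y_v)=\nabla\zeta(e)=0$, so $|y_v|\le2$ almost surely.

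*The forces are small.* Write $\|f\|^2=f_*^2+\sum|f_v|^2$. Eqs. (17) and (18) with $g=\mathcal W$ give

$$(1-2\varepsilon)\,\mathbb E\|f\|^2\le(1+2\varepsilon)\,\tau\,\mathbb E\sum_{v\in S}|f_v|.$$

By Cauchy's inequality and Eq. (15),

$$\mathbb E\|f\|^2\le4k^2\Psi .\tag{19}$$

*The assembly is nearly rigid.* Let $\varrho=\Psi^{-1}\sum\psi_v^2|y_v-e|$. Apply condition 3 to $g_v=|y_v-y_o|$ and use $|y|\le y\cdot\nabla W(y)+\eta$. This gives

$$\begin{aligned}\Psi\varrho&\le\delta\Big[\sum_{uv}m_{uv}|y_u-y_v|+m_*|y_o-e|\Big]\\&\le\delta\Big[-\sum_v\psi_vf_v\cdot(y_v-e)+k\Psi\Big]\le\delta\left[3\sqrt\Psi\,\|f\|+k\Psi\right].\end{aligned}$$

Together with Eq. (19), this yields

$$(\mathbb E\varrho^2)^{1/2}\le7k\delta .\tag{20}$$

*The crank turns.* Use Eq. (18) with $g=\sum\psi_v^2\,y_v\cdot e^\perp$, cut off away from the support of the law. We obtain

$$\mathbb E\sum_v\psi_v\,w_v\cdot e^\perp=\Psi^{-1/2}\,\mathbb E\Big[w_*\sum_v\psi_v^2\,y_v\cdot e\Big].$$

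The last sum differs from $\Psi$ by at most $\Psi\varrho$. On the left we substitute Eq. (17). The internal forces cancel, leaving $\sum\psi_vf_v\cdot e^\perp=-\sqrt\Psi f_*=-\gamma_h\sqrt\Psi\,w_*$. Eqs. (15), (19), and (20) bound the errors, with the result

$$(\gamma+\gamma_h)\sqrt\Psi\ \mathbb Ew_*\ge\tau\,\mathbb E\sum_{v\in S}\psi_v\,b(y_v)\cdot e^\perp-6\varepsilon k\Psi-28k^2\delta\Psi .$$

The field $b$ is Lipschitz, and $b(e)\cdot e^\perp=\sin^4\vartheta+\cos^4\vartheta\ge1/2$. Conditions 1 and 2 give $\tau\sum_S\psi_v\ge k\Psi/A$. Using Eqs. (15) and (20) once more, we find an absolute constant $C_1$ such that

$$(\gamma+\gamma_h)\sqrt\Psi\ \mathbb Ew_*\ge k\Psi\left(\frac1{2A}-6\varepsilon-C_1k\delta\right).$$

Choose $\delta=1/(8AC_1k)$. Then $\mathbb Ew_*\ge k\sqrt\Psi/(8A\gamma)$. For a sufficiently large finite $s$, the mean velocity of $x_{o,3}$ is at least half of this bound. Eq. (14) follows. ∎

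It remains to choose the data on an arbitrary graph. Take $A=2z+4$ and the corresponding $\delta,f_0$. Let $\theta\le1$ be a small constant and put $\lambda=h^4/\theta^2$, so that $\lambda\le1$ for small $h$. Let $\varphi$ minimize

$$\sum_{uv}(\varphi_u-\varphi_v)^2+2\lambda\sum_v\varphi_v\qquad\text{subject to}\quad 0\le\varphi\le1,\ \ \varphi_o=1 .$$

Set $\Lambda=S=\{\varphi>0\}$. This set is connected, since setting $\varphi=0$ on a component that misses $o$ would lower the functional.

Write $\Delta\varphi_v=\sum_{u\sim v}(\varphi_u-\varphi_v)$. Optimality gives $\Delta\varphi=\lambda$ on $\Lambda\setminus\{o\}$ and $0\le\Delta\varphi\le\lambda$ off $\Lambda$. Also, $\Delta\varphi$ vanishes off $\Lambda^+$ and sums to zero. Hence

$$\sum_{uv}(\varphi_u-\varphi_v)^2\le-\Delta\varphi_o\le(z+1)\lambda|\Lambda|,\qquad \lambda(|\Lambda|-1)\le-\Delta\varphi_o\le z .\tag{21}$$

In particular, $\mathcal C_h\le\mathcal E(\varphi)\le(z+2)\lambda|\Lambda|$.

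Let $\Gamma_v$ be the sum of $(\varphi_u-\varphi_v)^2$ over the neighbors $u\in\Lambda$ of $v$. Define

$$\psi_v^2=\theta^2(\lambda+\Gamma_v)\ \ (v\ne o),\qquad \psi_o^2=\theta^2(\lambda|\Lambda|+\Gamma_o),\qquad m_{uv}=\frac{3\theta^2}\delta\left(|\varphi_u-\varphi_v|+\sqrt\lambda\right).$$

Then $\psi_v\ge h^2$, and Eq. (21) gives $h^4|\Lambda|\le\Psi\le Ah^4|\Lambda|$. Furthermore,

$$\frac{m_{uv}}{\psi_v}\le\frac{6\theta}\delta,\qquad \frac{m_*}{\psi_o}\le\frac{A\theta\sqrt{z+1}}\delta .$$

We fix $\theta$ so small that all loads are at most $\min\{f_0,L/2\}$. Conditions 1 and 2 then hold.

For condition 3, let $\Delta_\Lambda$ be the Laplacian of the subgraph induced on $\Lambda$. On $\Lambda\setminus\{o\}$ we have $\Delta_\Lambda\varphi\ge\lambda$ and $\Delta_\Lambda(\varphi^2)=\Gamma+2\varphi\Delta_\Lambda\varphi\ge\Gamma$. For $g\ge0$ with $g_o=0$, summation by parts gives

$$\sum_v\psi_v^2g_v\le\theta^2\sum_vg_v\,\Delta_\Lambda(\varphi+\varphi^2)_v\le3\theta^2\sum_{uv}|\varphi_u-\varphi_v|\,|g_u-g_v| ,$$

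as required.

Lemma 3 now provides an admissible potential with

$$(\mathbb Ep_{o,3})^2\ge c^2\Psi\ge\frac{c^2\theta^2}{z+2}\,\mathcal C_h .$$

Since $\mathbb Ep_{o,3}^2$ is bounded, Eq. (11) with $g=p_{o,3}$ yields $D_{1/2}\ge c'\mathcal C_h$. This proves Theorem 1(b).

## IV. Scaling of the time step with the size of the system: examples

Let $r_t$ be the probability that a random walk started at $o$, crossing each incident edge at rate one, is at $o$ at time $t$. The minimizer in Eq. (3) is a multiple of the Green function of $h^4-\Delta$, so

$$\mathcal C_h^{-1}=\int_0^\infty e^{-h^4t}\,r_t\,dt .\tag{22}$$

In a cube of $\mathbb Z^d$ the coordinates of the walk are independent, and $r_t\asymp N^{-1}+(1+t)^{-d/2}$ for every starting point. The first term contributes $(h^4N)^{-1}$ to Eq. (22). The second contributes an amount of order $h^{-2}$, $\log(1/h)$, or $1$, according as $d=1$, $d=2$, or $d\ge3$. This proves Eq. (4).

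More generally, consider all finite connected subgraphs containing $o$ of an infinite connected graph of bounded degree. The supremum of their capacities is the quantity (3) for the infinite graph. As $h\to0$, it decreases to the effective conductance from $o$ to infinity. Thus *the local error tends to zero with $h$, uniformly over system sizes and admissible potentials, if and only if the graph is recurrent.*

The last example shows that the error in three dimensions can be large. The exact kinetic temperature $\mathbb Ep_{o,3}^2$ equals one.

**Theorem 2.** *There are positive $c,C,h_0$, depending only on $\gamma$, with the following property. Let $h\le h_0$, and let $G=\{-R,\dots,R\}^3$ have $h^{-4}\le N\le ch^{-6}$ sites and center $o$. There is a potential of the form (1), with $e^{-V}$ integrable, whose unique stationary law satisfies*

$$\mathbb E\,p_{o,3}^2\ge c\,h^4N .\tag{23}$$

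*Its terms have first derivatives bounded by $C(h^4N)^{1/2}$ and derivatives of orders $2$ to $6$ bounded by $1$.*

*Proof.* Put $T=h^4N$ and $\ell_v=1+\|v\|_\infty$. Take $\Lambda=G$ and

$$S=\{\ell_v\ge R/2\},\qquad \psi_v^2=h^4+T\ell_v^{-4},\qquad m_{uv}=\frac{C_2\,T}{\delta\,\min\{\ell_u,\ell_v\}^2}.$$

Since $\sum_{\mathbb Z^3}\ell_v^{-4}<\infty$, we have $\Psi\asymp T\asymp h^4|S|$. Condition 1 holds with an absolute constant $A$.

Join each $v$ to $o$ by a monotone lattice path within a bounded distance of the straight segment, and bound $g_v$ by the variation of $g$ along this path. An edge at distance $\ell$ serves at most $C(\ell'/\ell)^2$ sites at each distance $\ell'\ge\ell$. The total weight $\psi_v^2$ of the sites it serves is therefore at most

$$C\ell^{-2}\sum_{\ell'\le R+1}\ell'^2\left(h^4+T\ell'^{-4}\right)\le C'\,T\ell^{-2}.$$

This gives condition 3 for a large absolute $C_2$.

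All loads are at most $C\sqrt T/\delta$. On $S$ they are at most $CT/(\delta R^2h^2)\le C'h^2R/\delta$, which is below $f_0$ when $N\le ch^{-6}$. Lemma 3 with $L=1$ and Jensen's inequality give Eq. (23). ∎

Holding $h^4N$ at a large constant while $h\to0$ keeps the derivative bounds fixed and keeps the central atom above any prescribed kinetic temperature.

## V. Conclusions

Lemma 1 with $B=G$ shows that the divergence averaged over the atoms is always $O(h^4)$. Theorem 1 determines how unevenly it can be distributed. On recurrent graphs, including one- and two-dimensional lattices, one time step guarantees local equilibrium in the sense of Eqs. (10) and (12) at every system size.

In three dimensions, the transfer contemplated in Ref. [3] does occur for some potentials. The condition $h^4N\to0$ is necessary and sufficient for the worst local error to vanish. Any justification of a size-independent time step must therefore use more than locality and smoothness, as the delocalization results [4–6] do. The results also suggest monitoring the temperature of important subsystems separately from the average temperature.

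Our lower bounds concern the worst case. The extremal potentials are engineered, depend on $h$, and contain very soft modes whose relaxation times we have not estimated. Their excess kinetic energy takes the form of directed motion along a periodic coordinate. Whether a natural molecular force field can concentrate the error in the same way remains open.

## Appendix I: Proof of Eq. (13)

Let $u$ be a smooth periodic potential, and let $\langle\cdot\rangle$ be the Boltzmann average over one period and over $p$. Write

$$\mathcal L=\mathcal A+\mathcal O,\qquad \mathcal A=p\,\partial_x-u'\partial_p,\qquad \mathcal O=\gamma(\partial_p^2-p\,\partial_p).$$

Let $\mathcal S$ be the space of smooth functions, periodic in $x$, that grow at most polynomially in $p$ together with all their derivatives. We use a standard regularity result [14–16]: if $g\in\mathcal S$ and $\langle g\rangle=0$, then $\mathcal L\phi=g$ has a solution in $\mathcal S$. The estimates depend on $u$ only through its period and bounds on its derivatives, so they are uniform over the family $aU$, $|a|\le1$. Pointwise remainders below carry a polynomial factor in $p$.

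*Expansion of the velocity.* We follow the method of Talay and Tubaro [17]. Choose $Z=x+\phi$ with $\phi\in\mathcal S$ and $\mathcal LZ=0$. Let $\mathsf P_f$ be the transition operator for the force $f-u'$.

Through order $h^3$, the Verlet map acts on observables as $e^{h\mathcal A}+h^3\mathcal A_2$. Here $\mathcal A_2=\partial_pH_2\,\partial_x-\partial_xH_2\,\partial_p$, and $H_2$ is given by Eq. (7) with $u$ in place of $V_B$. The splitting (2) is symmetric, so

$$\mathsf P_0Z-Z=h^3r+O(h^4).$$

The function $r\in\mathcal S$ is $\mathcal A_2Z$ plus a combination of threefold products of $\mathcal A$ and $\mathcal O$ applied to $Z$. These products have zero average, because $\mathcal AZ$ and $\mathcal OZ$ are periodic and both operators preserve the Boltzmann law. Integration by parts and $\mathcal AZ=-\mathcal OZ$ give

$$\kappa:=\langle r\rangle=\langle H_2\,\mathcal AZ\rangle=\gamma\langle\partial_pH_2\,\partial_pZ\rangle=\frac\gamma6\langle u''p\,\partial_pZ\rangle .\tag{24}$$

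Put $\mu=\langle\partial_pZ\rangle$, and solve $\mathcal L\phi_1=\kappa-r$ and $\mathcal L\phi_2=\mu-\partial_pZ$. Since $\mathsf P_fg-\mathsf P_0g=hf\,\partial_pg+O(h^2|f|)$, the function $Y=Z+h^2\phi_1+f\phi_2$ satisfies

$$h^{-1}(\mathsf P_fY-Y)=\kappa h^2+\mu f+O(h^3+h|f|+f^2).$$

The difference $Y-x$ is periodic, so the stationary average of the left-hand side is $w$. Thus

$$w=\kappa h^2+\mu f+O(h^3+h|f|+f^2).\tag{25}$$

*The coefficients at large friction.* Expand $Z=\sum_nZ_n(x)\mathrm{He}_n(p)$ in Hermite polynomials and put $\mathsf T=d/dx-u'$. The equation $\mathcal LZ=0$ becomes

$$\gamma nZ_n=Z_{n-1}'+(n+1)\,\mathsf TZ_{n+1},\qquad Z_{-1}=0 .\tag{26}$$

For periodic functions of $x$ we have $\langle g\,\mathsf T\tilde g\rangle=-\langle g'\tilde g\rangle$.

The identity $\gamma\langle(\partial_p\phi)^2\rangle=\langle p\phi\rangle=\langle\partial_p\phi\rangle$ gives $\langle(\partial_p\phi)^2\rangle\le\gamma^{-2}$. Hence $\langle Z_n^2\rangle\le\gamma^{-2}$ for $n\ge1$. Induction on $j$ with Eq. (26) now shows that, for smooth periodic $g$ and $\gamma\to\infty$,

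$$\langle gZ_n\rangle=O(\gamma^{-j})\qquad(n\ge j\ge1).\tag{27}$$

Eq. (26) with $n=0$ says that $Z_1$ is a multiple of $e^u$. Let a bar denote the uniform average over a period. Averaging the equation with $n=1$ gives $\gamma\overline{Z_1}=1+O(\gamma^{-2})$, and so

$$\gamma\mu=\gamma\langle Z_1\rangle=\left(\overline{e^u}\ \overline{e^{-u}}\right)^{-1}+O(\gamma^{-2}).\tag{28}$$

By Eq. (24), $\kappa=\frac\gamma3\langle u''Z_2\rangle$. We insert the equation with $n=2$. The term $\langle u''Z_1'\rangle$ is proportional to $\overline{u''u'}=0$, which leaves $\kappa=-\frac12\langle u'''Z_3\rangle$. The equations with $n=2$ and $n=3$ combine to

$$Z_3=\frac{Z_1''}{6\gamma^2}+\frac{(\mathsf TZ_3)'}{2\gamma^2}+\frac{4\,\mathsf TZ_4}{3\gamma}.$$

By Eq. (27), the last two terms contribute $O(\gamma^{-5})$. Since $Z_1''=(u''+u'^2)Z_1$ and $\overline{u'''u''}=0$,

$$\kappa=-\frac{\mu}{12\gamma^2}\,\overline{u'''u'^2}+O(\gamma^{-5}).\tag{29}$$

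For $U_0(x)=-\cos x-\sin2x$, direct integration gives $\overline{U_0'''U_0'^2}=-3$.

*Rescaling.* We return to the given friction $\gamma$ and take $u(x)=a\,a_0U_0(x/\ell)$, with $0<a_0\le1$. Dividing lengths and times by $\ell$ turns this into the potential $a\,a_0U_0$ with friction $\gamma\ell$ and step $h/\ell$. Eqs. (28) and (29) become

$$\gamma\mu=1+O(a_0^2)+O(\ell^{-2}),\qquad \gamma\kappa=\gamma\mu\,k\,a^3+O(\ell^{-7}),\qquad k=\frac{a_0^3}{4\gamma^2\ell^5},$$

uniformly in $|a|\le1$. Choose $a_0$ small and then $\ell$ large, so that $|\gamma\mu-1|\le\varepsilon/2$, $|\gamma\kappa-ka^3|\le\varepsilon k/2$, and $U=a_0U_0(\cdot/\ell)$ has the required bounds. Finally, choose $f_0$ and $h_0$ so that $\gamma$ times the remainder in Eq. (25) is at most $\frac\varepsilon2(|f|+kh^2)$. This proves Lemma 2.

## Appendix II: Proof of Eqs. (17) and (18)

Here $h$ and the data of Lemma 3 are fixed. Constants may depend on them but not on $s$.

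Let $x'$ denote the real coordinates and $F'$ the forces on them. The function $\mathcal W$ is convex in $y$ and, by connectedness, grows at least linearly. The ratchet terms are bounded and vanish for $|y_v|\ge2$. It follows that $e^{-V}$ is integrable and that

$$x'\cdot F'(x)\le Cs-c|x'| .\tag{30}$$

Let $\tilde p_t=(x'_{t+1}-x'_t)/h$ and $q_t=x'_t+h\tilde p_t/(1-\alpha)$. By Eq. (2),

$$q_{t+1}-q_t=\frac{h}{\gamma_h}\,F'(x_{t+1})+\text{centered Gaussian noise}.$$

The difference $q_t-x'_{t+1}$ has bounded moments. Hence Eq. (30) gives

$$\mathbb E|q_{t+1}|^2\le\mathbb E|q_t|^2+Cs-c\,\mathbb E|x'_{t+1}| .$$

The long-time average of $\mathbb E|x'_t|$ is thus at most $Cs$. Time averaging produces a stationary law with $\mathbb E|x'|\le Cs$. This law is unique, because Eq. (2) has a positive transition density.

The joint laws of the slow variables, the momenta, and the ratchet coordinates modulo the period of $U$ are consequently tight as $s\to\infty$. Take a convergent subsequence. In these variables, the one-step map converges locally uniformly to a frozen map that leaves $(y,\vartheta)$ unchanged. Under the frozen map, coordinate $j\in\{1,2\}$ of atom $v$ follows the one-dimensional chain with force

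$$f_{v,j}-\mathbf 1_{v\in S}\,a_j(y_v)\,U',$$

and the crank feels the constant force $f_*$.

The limiting law is invariant under the frozen chain. Since that chain fixes $(y,\vartheta)$, almost every conditional law given $(y,\vartheta)$ is invariant too. Lemma 2 applies to the atoms of $S$, whose loads are at most $f_0$. The exact formula $w=f/\gamma_h$ applies wherever there is no ratchet, and $|\gamma/\gamma_h-1|\le\varepsilon$ for small $h$. This proves Eq. (17).

Finally, the expected one-step change of $g(y,\vartheta)$ is zero at every finite $s$. Multiply it by $s/h$ and expand to first order. The remainder is $O(1/s)$, and the uniform moment bounds on the momenta permit passage to the limit. The result is Eq. (18). The same moment bounds show that the mean velocity of $x_{o,3}$ converges to $\mathbb Ew_*$.
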